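\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\HS}{HyperATL$^*_S$}
\newcommand{\Agts}{\mathit{Agts}}
\newcommand{\Act}{\mathbb{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\zip}{\mathit{zip}}
\newcommand{\shr}{\mathit{shr}}
\newcommand{\Play}{\mathit{Play}}
\newcommand{\Prod}{\mathit{prod}}
\newcommand{\dual}{\mathit{dual}}
\newcommand{\can}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\must}[1]{\llbracket #1\rrbracket}

\title{On Hyperproperties, Strategy Sharing, and Breakpoints:\\
A Short Proof of Quantifier Elimination for \HS}
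\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic \HS{} compares the outcomes of several strategic interactions and can require agents to use a common strategy.
Beutner and Finkbeiner showed that its model-checking problem on finite concurrent game structures is decidable.
Their main theorem eliminates a strategic quantifier within an alternating parity automaton at a doubly exponential cost.
However, its proof imports the determinization of alternating automata, and with it a construction such as Safra's.
In this paper, we prove the theorem without importing any determinization or alternation-removal result.
We use a single transducer that stores two sets of states and deletes a vertex from each non-empty level of a graph.
A chain of such transducers serves \textbf{(1)} to remove universal branching, and \textbf{(2)} to remove existential branching.
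Apart from K\"onig's lemma, the proof of the theorem relies only on the positional determinacy of parity games.
\end{abstract}

\section{Introduction}

Alternating-time temporal logic (ATL$^*$) specifies what coalitions of agents can enforce in a multi-agent system \citep{AHK02}.
Its objectives speak about one execution at a time.
\citet{BF24} introduced \HS{}, which gives names to the outcomes of strategic interactions so that they can be compared, and which can tie the strategies of several agents together.
For example,
\[
\can{A}_{A\times A}\,\pi.\ \must{A}_\emptyset\,\pi'.\ (\neg\mathit{goal}_{\pi'})\,\mathsf{U}\,\mathit{goal}_{\pi}
\]
says that the members of $A$ can reach a goal with one common strategy, and lose no time by doing so.

\paragraph{Model Checking.}
The main theorem of \citet[Theorem~1]{BF24} turns an alternating parity automaton for a formula into one for the same formula preceded by a strategic quantifier.
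The size grows at most doubly exponentially, and iterating the step decides model checking.
The proof determinizes the given automaton and forms a product with the game structure.
The product is elementary.
The combinatorial difficulty, and all of the exponential growth, lie in the determinization, which is cited.
Behind that citation stand a construction that removes alternation and a Safra-style construction, whose states are ordered trees of sets with dynamically assigned names.

\paragraph{A Simpler Proof.}
We replace this machinery by one observation.
Suppose that we read an infinite graph of bounded width level by level, looking for a path with infinitely many marked vertices.
The classical breakpoint test follows a set $X$ of vertices and the subset $Y$ of those reached through a marked vertex.
It signals, and empties $Y$, whenever $Y=X$.
The test is incomplete, because it can stall with $Y\neq X$ forever.
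But in that case \emph{every path we are looking for eventually avoids the non-empty set $X\setminus Y$}.
So we delete $X\setminus Y$ and hand the narrower graph to another copy of the same test.
For graphs of width $N$, a chain of $N$ copies suffices.
The copies never reset or reorder one another, and their states contain no trees, names, or ranks.

\paragraph{Scope.}
We obtain the whole theorem: both strategic quantifiers, all sharing constraints of the logic, and arbitrary alternating parity automata (Theorem~\ref{thm:main}).
We also recover the $2m$-EXPTIME bound for $m$ nested quantifiers (Corollary~\ref{cor:mc}).
The final product is that of Beutner and Finkbeiner; we verify it in one paragraph and derive the second quantifier by duality.
Our doubly exponential bound is $2^{2^{O(n^4)}}$ for $n$ states, times the number of states of the game structure.
Beutner and Finkbeiner quote a smaller inner exponent for determinization.
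We do not reprove that exponent; neither their theorem nor their complexity bound depends on it.

\section{Related Work}

Determinization followed by a product is also the method used for HyperATL$^*$ \citep{BF23} and for a decidable fragment of Hyper Strategy Logic \citep{BF24b}.
The corresponding elimination of game quantifiers over infinite words goes back to \citet{Kai06}; see \citet{KNPS26} for a recent proof.
Determinization itself is due to \citet{McN66}.
The singly exponential constructions of \citet{Saf88}, \citet{MS95}, \citet{Pit07}, and \citet{KW08} are organized around trees, as are the modular construction of \citet{FL15} and the unified one of \citet{LP19}.

Several of our ingredients are known.
The breakpoint test and its soundness proof by K\"onig's lemma are classical \citep{MH84,Saf88}.
Reading graphs of bounded width as words, and passing them through transducers, follows the expositions of \citet{Wil16} and \citet{BC18}.
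Removing alternation by guessing a positional run and checking its paths is standard \citep{EJ91,MS95}.
Two works are closest to our chain of tests.
\citet{KV01} repeatedly delete vertices from a run graph to lower its width, but what they delete depends on the infinite future of the graph.
\citet{HP06} use sequences of pairs of sets as states, but their automaton guesses these sets, and its use in games is justified by simulating a deterministic automaton.
Our contribution is that a stalled breakpoint test already tells us, deterministically and from the past alone, which vertices to delete.
We are not aware of an earlier proof along these lines.

\section{Preliminaries}

Fix finite sets $\Agts$ of agents and $\mathit{AP}$ of atomic propositions.
We write $\overline A$ for $\Agts\setminus A$ and $\oplus$ for the union of functions with disjoint domains.
For a sequence $p$, let $p[0,t]=p(0)\cdots p(t)$.
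For a relation $E$ and a set $X$, let $E(X)$ be the image of $X$ under $E$.

\begin{definition}[\citealp{AHK02}]
A concurrent game structure (CGS) $\G=(S,s_0,\Act,\kappa,L)$ has finite non-empty sets $S$ of states and $\Act$ of actions, an initial state $s_0$, transitions $\kappa:S\times(\Agts\to\Act)\to S$, and labels $L:S\to2^{\mathit{AP}}$.
\end{definition}

A \emph{strategy} maps histories in $S^+$ to actions.
If $f$ gives a strategy to every agent, then $\Play(s,f)$ is the path $p$ with $p(0)=s$ and $p(t+1)=\kappa\big(p(t),\,i\mapsto f(i)(p[0,t])\big)$.

\section{\HS}

We recall the logic of \citet{BF24}.

\paragraph{Syntax.}
Path formulas $\psi$ and state formulas $\varphi$ are given by
\begin{align*}
\psi&::=a_\pi\mid\psi\wedge\psi\mid\neg\psi\mid\mathsf X\,\psi\mid\psi\,\mathsf U\,\psi\mid\varphi_\pi,\\
\varphi&::=\can A_\xi\,\pi.\,\varphi\mid\must A_\xi\,\pi.\,\varphi\mid\psi.
\end{align*}
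Here $a\in\mathit{AP}$, $\pi$ is a path variable, $A\subseteq\Agts$, and $\xi\subseteq(A\times A)\cup(\overline A\times\overline A)$ is a \emph{sharing constraint}.
In a nested formula $\varphi_\pi$, the formula $\varphi$ must be closed.

\paragraph{Semantics.}
Fix a CGS $\G$.
A \emph{path assignment} is a map $\Pi:V\to S^\omega$ on a finite set $V$ of path variables.
Path formulas are read as in LTL, with all paths advancing together.
The atom $a_\pi$ holds if $a\in L(\Pi(\pi)(0))$, and $\varphi_\pi$ holds if $\Pi(\pi)(0),\emptyset\models\varphi$.
For $B\subseteq\Agts$, let $\shr(B,\xi)$ consist of the maps $f$ from $B$ to strategies with $f(i)=f(j)$ for all $(i,j)\in\xi\cap(B\times B)$.
We put $s,\Pi\models\psi$ if $\Pi$ satisfies $\psi$, and
\begin{align*}
s,\Pi\models\can A_\xi\,\pi.\,\varphi&\quad\text{iff}\quad\exists f\,\forall f'.\ \ s,\Pi[\pi\mapsto\Play(s,f\oplus f')]\models\varphi,\\
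s,\Pi\models\must A_\xi\,\pi.\,\varphi&\quad\text{iff}\quad\forall f\,\exists f'.\ \ s,\Pi[\pi\mapsto\Play(s,f\oplus f')]\models\varphi,
\end{align*}
where $f$ ranges over $\shr(A,\xi)$ and $f'$ over $\shr(\overline A,\xi)$.
\emph{Model checking} asks whether $s_0,\emptyset\models\varphi$ for a closed formula $\varphi$.

\section{Model Checking of \HS}

After fixing notation for automata, we analyze the breakpoint test, use it to determinize, and then eliminate a quantifier.

\subsection{Alternating Automata}

\begin{definition}
An alternating parity automaton (APA) $\A=(Q,q_0,\delta,c)$ over a finite alphabet $\Sigma$ has a finite state set $Q$, an initial state $q_0$, colors $c:Q\to\mathbb N$, and a positive Boolean formula $\delta(q,l)$ over $Q$ for each $q\in Q$ and $l\in\Sigma$.
\end{definition}

An infinite sequence of states is \emph{even} or \emph{odd} according to the least color that it visits infinitely often.
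A \emph{run tree} on $u\in\Sigma^\omega$ is a $Q$-labeled tree with root label $q_0$ in which, for each node of depth $t$ and label $q$, the set of labels of its children satisfies $\delta(q,u(t))$.
The word $u$ is accepted if some run tree has only even branches.
The automaton is \emph{nondeterministic} if every $\delta(q,l)$ is a disjunction of states, and \emph{deterministic} (a DPA) if every $\delta(q,l)$ is a single state.
We obtain $\dual(\A)$ by exchanging $\wedge$ and $\vee$ and adding $1$ to all colors.
The dual of a DPA is a DPA.

\paragraph{Layered Graphs.}
A \emph{layered graph} over a finite set $Q$ is a word $H=(W_0,E_0)(W_1,E_1)\cdots$ with $W_t\subseteq Q$ and $E_t\subseteq Q\times Q$.
Its vertices on level $t$ are the elements of $W_t$, and there is an edge from $q\in W_t$ to $q'\in W_{t+1}$ if $(q,q')\in E_t$.
A \emph{ray} is an infinite path, which \emph{may start on any level}.
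A \emph{run graph} of $\A$ on $u$ is a layered graph in which $W_0=\{q_0\}$, $W_{t+1}=E_t(W_t)$, and $E_t(\{q\})$ satisfies $\delta(q,u(t))$ for all $t$ and $q\in W_t$.

\begin{proposition}[\citealp{MS87,EJ91}]\label{prop:games}
For every APA $\A$ and word $u$:
\textbf{(1)} $\A$ accepts $u$ iff some run graph of $\A$ on $u$ has no odd ray;
\textbf{(2)} $\dual(\A)$ accepts $u$ iff $\A$ does not.
\end{proposition}

These are the usual consequences of the positional determinacy of parity games (see also \citealp{Zie98}).
In the acceptance game of $\A$ on $u$, run trees are the strategies of the automaton, run graphs are its positional strategies, and dualizing exchanges the players.

\subsection{Breakpoint Filters}

Fix a set $U$ with $N$ elements and a subset $F\subseteq U$.
An \emph{$F$-ray} is a ray that visits $F$ infinitely often.
The \emph{filter} reads a layered graph $H=(W_t,E_t)_{t\in\mathbb N}$ over $U$ and computes sets $Y_t\subseteq X_t\subseteq W_t$.
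It starts with $X'_0=Y'_0=\emptyset$, and for $t>0$ it first advances its sets by one level:
\[
X'_t=W_t\cap E_{t-1}(X_{t-1}),\qquad Y'_t=X'_t\cap\big(F\cup E_{t-1}(Y_{t-1})\big).
\]
It then puts
\[
(X_t,Y_t)=
\begin{cases}
(W_t,\emptyset)&\text{if }X'_t=\emptyset\quad\text{(a \emph{restart})},\\
(X'_t,\emptyset)&\text{if }Y'_t=X'_t\neq\emptyset\quad\text{(a \emph{breakpoint})},\\
(X'_t,Y'_t)&\text{otherwise}\quad\text{(it is \emph{quiet})},
\end{cases}
\]
and outputs the letter $\big(W_t\setminus(X_t\setminus Y_t),\,E_t\big)$.
The output is a subgraph $H^-$ of $H$.
If $W_t\neq\emptyset$, then $Y_t\neq X_t$ in all three cases, so \emph{every non-empty level loses a vertex}.
The filter only has to remember $E_t(Y_t)\subseteq E_t(X_t)$, so it is a deterministic transducer with at most $3^N$ states.

\begin{lemma}\label{lem:filter}
Run the filter on $H$.
\begin{enumerate}
\item[(a)] If there are infinitely many restarts, then $H$ has no ray.
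\item[(b)] If there are finitely many restarts and infinitely many breakpoints, then $H$ has an $F$-ray.
\item[(c)] If the filter is quiet from some level on, then $H$ has an $F$-ray iff $H^-$ has one.
\end{enumerate}
\end{lemma}

\begin{proof}
A ray that passes through $X_t$ passes through $X'_{t+1}$, so there is no restart on level $t+1$ and $X_{t+1}=X'_{t+1}$.
Thus a ray that enters the sets $X_t$ stays in them and prevents all later restarts.

(a) A restart on a level that a ray passes through puts the ray into $X_t=W_t$, and is therefore the last one.

(b) Let $t<t'$ be consecutive breakpoints after the last restart.
For $t<j\le t'$, each vertex of $X_j$ has a predecessor in $X_{j-1}$, and each vertex of $Y'_j\setminus F$ has one in $Y_{j-1}\subseteq Y'_{j-1}$.
Since $X_{t'}=Y'_{t'}$ and $Y_t=\emptyset$, walking backwards shows that each vertex of $X_{t'}$ is reached from $X_t$ by a path that visits $F$ after level $t$.
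Choose one such path for each vertex, and call its starting point the parent of that vertex.
This makes the non-empty sets $X_t$ at these breakpoints the levels of an infinite forest with finite levels.
By K\"onig's lemma the forest has an infinite branch, and the chosen paths along it form an $F$-ray.

(c) Suppose that an $F$-ray of $H$ meets some $X_t$ after the filter has become quiet for good.
It stays in the sets $X_j$, enters $Y_j$ at its next visit to $F$, and stays in the sets $Y_j$ from then on.
Hence every $F$-ray meets the deleted sets $X_j\setminus Y_j$ only finitely often, and so has a suffix in $H^-$.
The converse holds because $H^-$ is a subgraph of $H$.
\end{proof}

\begin{lemma}\label{lem:rays}
Given a set $Q$ with $n$ elements and $c:Q\to\mathbb N$, we can construct a DPA with $2^{O(n^4)}$ states and $O(n^2)$ colors that accepts exactly the layered graphs over $Q$ with an even ray.
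\end{lemma}

\begin{proof}
We first detect $F$-rays in graphs $H$ over $U$.
Chain $N$ filters: with $H_1=H$, filter $i$ reads $H_i$ and outputs $H_{i+1}=H_i^-$.
Then $H_{N+1}$ has no vertices.
On each level, take the first filter $i$ that is not quiet, and emit color $2i-1$ for a restart and $2i$ for a breakpoint.
If all filters are quiet, emit $2N+1$.
Storing the states of the filters and the last color gives a DPA with at most $3^{N^2}(2N+1)$ states.

Let $i$ be the first filter that is non-quiet infinitely often, or $i=N+1$ if there is none.
By Lemma~\ref{lem:filter}(c), $H$ has an $F$-ray iff $H_i$ has one.
If $i=N+1$, or if filter $i$ restarts infinitely often, then the least recurring color is $2i-1$, and $H_i$ has no ray, by emptiness or by~(a).
Otherwise the least recurring color is $2i$, and $H_i$ has an $F$-ray by~(b).
So the DPA accepts iff $H$ has an $F$-ray.

Now consider a graph over $Q$.
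For each even $k\in c(Q)$, take a copy restricted to the vertices of color at least $k$, and put the vertices of color $k$ in this copy into $F$.
The disjoint union of the copies is computed letter by letter and is a layered graph over $N\le n^2$ elements.
As rays may start on any level, it has an $F$-ray iff the given graph has an even ray.
\end{proof}

\begin{example}
Let $W_t=U=\{p,q\}$ and $F=\{q\}$.
Let each $E_t$ consist of $(p,p)$, $(p,q)$, and possibly $(q,q)$.
There is an $F$-ray iff $(q,q)$ is missing only finitely often.
From level $1$ on, the first filter stalls with $X_t=\{p,q\}$ and $Y_t=\{q\}$, and so deletes $p$.
The second filter sees only $q$.
On each level $t\ge2$, it has a breakpoint (color $4$) if $(q,q)\in E_{t-1}$, and a restart (color $3$) otherwise.
\end{example}

\paragraph{Deterministic Automata.}
We apply Lemma~\ref{lem:rays} once for each kind of branching.

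\begin{lemma}\label{lem:det}
Given an APA $\A$ with $n$ states, we can construct a DPA for the same language with $2^{2^{O(n^4)}}$ states and $2^{O(n^4)}$ colors.
\end{lemma}

\begin{proof}
Let $\A=(Q,q_0,\delta,c)$.
Applying Lemma~\ref{lem:rays} to $c+1$ and dualizing gives a DPA $\mathcal P$ for the layered graphs over $Q$ with no odd ray.
Let $\N$ be the nondeterministic automaton that guesses a run graph and feeds it to $\mathcal P$.
It stores a set $W$, initially $\{q_0\}$, and a state of $\mathcal P$, whose color it takes.
On a letter $l$, it picks a relation $E$ such that $E(\{q\})$ satisfies $\delta(q,l)$ for all $q\in W$, feeds $(W,E)$ to $\mathcal P$, and replaces $W$ by $E(W)$.
It has $r=2^{O(n^4)}$ states and is equivalent to $\A$ by Proposition~\ref{prop:games}(1).

For a word $u$, form a layered graph over the states of $\N$: let $W_0$ consist of the initial state, let $E_t$ be the transition relation of $\N$ on $u(t)$, and let $W_{t+1}=E_t(W_t)$.
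Its rays are the suffixes of the runs of $\N$ on $u$, so it has an even ray iff $\N$ accepts $u$.
The required DPA stores $W_t$ and feeds this graph to the automaton that Lemma~\ref{lem:rays} gives for the states and colors of $\N$.
It has $2^{O(r^4)}$ states and $O(r^2)$ colors.
\end{proof}

\subsection{Eliminating a Quantifier}

An assignment $\Pi:V\to S^\omega$ is encoded by the word $\zip(\Pi)$ over the alphabet $V\to S$ whose $t$th letter is $\pi\mapsto\Pi(\pi)(t)$.

\begin{definition}[\citealp{BF24}]
Let $\dot s\in S$, and let $V$ contain the free variables of $\varphi$.
An APA over $V\to S$ is \emph{$(\G,\dot s)$-equivalent} to $\varphi$ if its language is $\{\zip(\Pi)\mid\Pi:V\to S^\omega\text{ and }\dot s,\Pi\models\varphi\}$.
\end{definition}

\begin{theorem}[\citealp{BF24}, Theorem~1]\label{thm:main}
Let $\G$ be a CGS, let $\dot s\in S$, and let $\varphi$ be $\can A_\xi\,\pi.\,\varphi'$ or $\must A_\xi\,\pi.\,\varphi'$.
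From an $n$-state APA over $V\cup\{\pi\}\to S$ that is $(\G,\dot s)$-equivalent to $\varphi'$, one can compute an APA over $V\to S$ that is $(\G,\dot s)$-equivalent to $\varphi$ and has $|S|\cdot2^{2^{O(n^4)}}$ states and $2^{O(n^4)}$ colors.
\end{theorem}

\begin{proof}
For $B\in\{A,\overline A\}$, let $\Act_B$ be the non-empty set of maps $a:B\to\Act$ with $a(i)=a(j)$ for all $(i,j)\in\xi\cap(B\times B)$.
Strategies are equal iff they agree on every history, so $\shr(B,\xi)$ is just the set of functions $S^+\to\Act_B$.
For $f:S^+\to\Act_A$, let $T_f\subseteq S^+$ be the tree with root $\dot s$ in which a history $h$ ending in $s$ has the children $h\cdot\kappa(s,f(h)\oplus b)$ for $b\in\Act_{\overline A}$.
Its branches are exactly the paths $\Play(\dot s,f\oplus f')$ with $f'\in\shr(\overline A,\xi)$, because $f'$ can choose $b$ separately at every history.

For a DPA $\D=(Q,q_0,\delta,c)$ over $V\cup\{\pi\}\to S$, let $\Prod(\D)$ be the APA with state set $Q\times S$ and initial state $(q_0,\dot s)$ in which $(q,s)$ has color $c(q)$ and, on a letter $l$, the transition
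\[
\bigvee_{a\in\Act_A}\ \bigwedge_{b\in\Act_{\overline A}}\big(\delta(q,l[\pi\mapsto s]),\ \kappa(s,a\oplus b)\big).
\]
For acceptance, it suffices to consider run trees in which each node selects one disjunct $a$ and has exactly one child for each state in it, since other children can be discarded.
Siblings then have the same $Q$-component, so each node is determined by its history of $S$-components.
These run trees on $\zip(\Pi)$ are therefore exactly the trees $T_f$, where $f$ records the selected disjuncts.
The node $p[0,t]$ is labeled with $(q_t,p(t))$, where $q_t$ is the state of $\D$ after $t$ letters of $\zip(\Pi[\pi\mapsto p])$.
Thus a branch $p$ is even iff $\D$ accepts that word, and
\begin{equation}\label{eq:prod}
\Prod(\D)\text{ accepts }\zip(\Pi)\quad\text{iff}\quad\exists f\,\forall f'.\ \D\text{ accepts }\zip\big(\Pi[\pi\mapsto\Play(\dot s,f\oplus f')]\big).
\end{equation}

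Now let $\D$ be the DPA that Lemma~\ref{lem:det} gives for the automaton of $\varphi'$.
For $\can A_\xi$, take $\Prod(\D)$, which is correct by~\eqref{eq:prod}.
For $\must A_\xi$, take $\dual(\Prod(\dual(\D)))$, which is correct by~\eqref{eq:prod} and Proposition~\ref{prop:games}(2), since $\forall f\,\exists f'$ means $\neg\exists f\,\forall f'\,\neg$.
Both automata have $|S|\cdot|Q|$ states and as many colors as $\D$.
\end{proof}

\paragraph{Complexity.}
The model-checking algorithm now follows as in \citet{BF24}.
It uses two further standard facts.
An LTL formula can be translated into an equivalent APA with linearly many states \citep{Var95}, and a parity game with $v$ positions and $d$ colors can be solved in time $v^{O(d)}$ \citep{Zie98}.

\begin{corollary}\label{cor:mc}
Model checking of \HS{} on finite CGSs is decidable.
For each fixed $m\ge1$, it is in $2m$-EXPTIME on formulas with at most $m$ nested quantifiers.
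\end{corollary}

\begin{proof}
Working from the inside out, compute the states that satisfy each nested state formula, and replace that formula by a fresh proposition.
It then remains to evaluate, at a state $\dot s$, a block of $k\le m$ quantifiers followed by an LTL formula.
Translate the LTL formula into an APA and apply Theorem~\ref{thm:main} $k$ times.
The result reads a one-letter alphabet, and it accepts the only word iff the formula holds at $\dot s$.
This acceptance problem is a finite parity game on the states and the subformulas of the transitions.
Its size $v$ and its construction time are at most $2k$-fold exponential in the input, and its number $d$ of colors is at most $(2k-1)$-fold exponential.
Hence $v^{O(d)}$ is at most $2k$-fold exponential.
\end{proof}

\section{Conclusion}

We have given a short proof of quantifier elimination for \HS{} that includes the determinization step.
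It rests on three points: \textbf{(1)} a stalled breakpoint test identifies vertices that can be deleted; \textbf{(2)} a chain of such tests, used twice, determinizes an alternating automaton; and \textbf{(3)} the pruned run trees of the product are the outcome trees of shared strategies.
The construction is chosen for its simplicity and not for its number of states.
Whether chains of filters are also useful in a symbolic model checker remains to be studied.

\end{document}
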